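# How Deep Must Agents Reason? A Trichotomy for Networks of Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much agents lose by cutting off "I believe that you believe" reasoning after $k$ levels. We fix a finite game and let beliefs be given by an arbitrary Network of Influence Diagrams (NID), which may be cyclic and need not have a common prior. We show that the worst-case regret of the best strategies of depth $k$ behaves in one of only three ways: it is zero for all large $k$, it is $\Theta(1/k)$, or it is bounded away from zero. The result holds for any number of agents, and assumes only that no agent has two actions that always give it the same payoff. The class of a game can be read in polynomial time from a signed graph on the boundaries between best-response regions. The same graph characterizes the games that have a pure equilibrium in every finite NID, and those that have measurable approximate equilibria in every NID. Rock-paper-scissors and coordination on one of three alternatives both belong to the class in which no depth suffices.

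## 1. Introduction

Computer agents are commonly designed to model the people and programs they interact with. Because the others do the same, the models are nested: Alice's decision depends on her model of Bob, which contains Bob's model of Alice, and so on. There are two traditions for dealing with this regress. Game theory keeps the whole hierarchy of beliefs and asks for an equilibrium (Harsanyi, 1967). Much work in AI and behavioral economics stops after a few levels, as in recursive modeling (Gmytrasiewicz & Durfee, 2000), finitely nested interactive POMDPs (Gmytrasiewicz & Doshi, 2005) and level-$k$ models (Stahl & Wilson, 1995).

Networks of Influence Diagrams (NIDs), introduced by Gal and Pfeffer (2008), place both traditions in one language. A NID is a graph of mental models, called blocks. An agent in one block may believe that another agent uses a second block, or that it follows a fixed rule. Gal and Pfeffer use cyclic networks to describe an infinite regress, and shallow acyclic ones to build a successful player of rock-paper-scissors. By separating the game from the network of beliefs about it, their language invites a basic question. Given the game, how far into the network does an agent need to look?

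Suppose that the strategy of every block is chosen by looking $k$ levels into the network. An agent that looks one level further can compute these strategies and best-respond to them. Its gain from doing so is the *regret* of its block. When regret is small, a convention of reasoning to depth $k$ is nearly self-enforcing. When it remains large for every $k$, there is always a substantial reward for thinking one step beyond everyone else.

Earlier work gives sufficient conditions and counterexamples. High-order beliefs have little effect when best responses are contractions (Weinstein & Yildiz, 2007a), but best responses in finite games jump, and beliefs of any order can be decisive (Rubinstein, 1989; Weinstein & Yildiz, 2007b). Supermodular games have equilibria under arbitrary beliefs (Van Zandt, 2010), whereas some specially constructed games have no measurable approximate equilibrium at all (Hellman, 2014; Simon & Tomkowicz, 2018).

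This paper gives a classification. We associate with a game a signed directed graph, called its *wall graph*. If the graph has no cycle, a fixed depth gives an exact equilibrium in every NID. If it has cycles and all of them are positive, the optimal regret at depth $k$ is $\Theta(1/k)$, with constants that do not depend on the size of the network. If it has a negative cycle, the regret does not tend to zero, and in infinite networks even unlimited depth does not help. No other rate occurs.

The rest of the paper proceeds as follows. Section 2 defines NIDs over a game, depth and regret. Section 3 defines wall graphs and states the classification. Section 4 works through examples, and Section 5 applies the result to opponent modeling. Section 6 characterizes equilibrium existence and discusses related work. Section 7 concludes. The proofs appear in the Appendix.

## 2. NIDs over a Game

We will use the following scenario as a running example.

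**Example 2.1.** Alice and Bob each decide whether to stay *home* or go to one of two cafés, *left* and *right*. Staying home yields 0. Going out costs $c>0$. It brings a benefit of 4 if the other person goes to the same café, 1 if the other person goes to the other café, and 0 if the other person stays home.

In general, a *game* $G$ has a finite set of at least two agents, a finite set $\Theta$ of states of nature, and a finite action set $A_i$ for each agent $i$. A *situation* for $i$ is an element of
$$Z_i=\Theta\times\prod_{j\ne i}A_j .$$
Each action $a\in A_i$ has a vector $u(a)\in\mathbb R^{Z_i}$ listing the payoffs to $i$. Its expected payoff under a belief $\mu\in\Delta(Z_i)$ is $u(a)\cdot\mu$. We extend $u$ linearly to mixed actions. Throughout the paper we assume that **distinct actions of an agent have distinct payoff vectors**. Other ties, and weakly dominated actions, are allowed.

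### 2.1 Blocks and Beliefs

**Definition 2.2.** A *NID over $G$* specifies for each agent $i$ a measurable space $T_i$ of *blocks*. Each block $v\in T_i$ has a distribution $p(\cdot\mid v)$, depending measurably on $v$, over the set of *scenarios*
$$Y_i=\Theta\times\prod_{j\neq i}(T_j\sqcup A_j).$$
A scenario names a state and says, for each other agent $j$, either which block $j$ uses or that $j$ is an *automaton* playing a given action. The NID is *finite* if it has finitely many blocks.

In the terms of Gal and Pfeffer, our blocks are (block, agent) pairs in a network whose influence diagrams all describe the same simultaneous decisions. The distribution $p(\cdot\mid v)$ is the joint distribution of the chance nodes and of the agent's Mod nodes. Blocks may disagree about chance and about utilities through their beliefs over $\Theta$. In economic terms, a NID over $G$ is a type space with commitment types and without a common prior.

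### 2.2 Depth and Regret

A *profile* $x$ measurably assigns a mixed action $x_v$ to each block $v$. For an automaton $a$ we put $x_a=a$. The belief $\mu_v(x)\in\Delta(Z_i)$ is obtained by drawing a scenario from $p(\cdot\mid v)$ and letting the blocks in it act independently according to $x$. The *regret* at $v\in T_i$ is
$$\operatorname{reg}_v(x)=\max_{a\in A_i}u(a)\cdot\mu_v(x)-u(x_v)\cdot\mu_v(x).$$
A profile is an *equilibrium* if all its regrets are zero.

**Definition 2.3.** Let $\mathcal F_i^0$ be the trivial $\sigma$-algebra on $T_i$. An event in $Y_i$ has *depth $k$* if it lies in the product $\sigma$-algebra formed from the subsets of $\Theta$, the subsets of the $A_j$, and the $\mathcal F_j^k$. Let $\mathcal F_i^{k+1}$ be generated by the functions $v\mapsto p(E\mid v)$ for events $E$ of depth $k$. A function of blocks or scenarios has *depth $k$* if it is measurable for the corresponding $\sigma$-algebra.

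Thus a profile has depth $k$ if each block's action depends only on its first $k$ orders of belief. It may process these beliefs in any way. The $\sigma$-algebras increase with $k$, and integrating a bounded function of depth $k$ against $p(\cdot\mid v)$ gives a function of depth $k+1$. In particular, one further level suffices to best-respond to any profile of depth $k$.

**Definition 2.4.** The *regret of depth $k$* for $G$ is
$$r_G(k)=\sup_{\mathbf N,\pi}\ \inf_{x\text{ of depth }k}\ \sum_v\pi(v)\operatorname{reg}_v(x),$$
where $\mathbf N$ ranges over finite NIDs over $G$ and $\pi$ over distributions on the blocks of $\mathbf N$.

The distribution $\pi$ describes how often each mental model is actually held. The definition lets the profile be tailored to $\mathbf N$ and $\pi$. Our lower bounds hold despite this freedom, and our upper bounds come from a single randomized rule that does not use it.

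## 3. The Depth of a Game

In this section we construct a graph from the payoffs of $G$, and then state how it determines $r_G$.

### 3.1 Wall Graphs

Let $R(a)\subseteq\Delta(Z_i)$ be the polytope of beliefs to which $a\in A_i$ is a best response. We call $a$ *essential* if $R(a)$ has full dimension $|Z_i|-1$.

**Definition 3.1.** A *wall* of agent $i$ is a pair of distinct essential actions whose regions intersect in dimension $|Z_i|-2$. We order each wall arbitrarily as $e=(e^-,e^+)$ and put $n_e=u(e^+)-u(e^-)$.

A wall is a switch of action that a slight change of belief can cause. The graph records how a switch by one agent affects the incentive of another agent to switch.

**Definition 3.2.** The vertices of the *wall graph* are the walls of all agents. Let $e$ be a wall of $i$ and $f$ a wall of $j\ne i$. Let $z^-,z^+\in Z_i$ differ only in that $j$ plays $f^-$ in the first and $f^+$ in the second. Whenever
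$$n_e(z^+)-n_e(z^-)\neq0, \tag{1}$$
the graph has an arc $f\to e$ carrying the sign of this number. Parallel arcs of opposite signs may occur. A directed cycle is *positive* or *negative* according to the product of its signs.

Reversing the order of a wall changes the signs of all arcs that enter or leave it, so the signs of cycles do not depend on the orders chosen.

### 3.2 The Classification

Our main result is the following. Its proof occupies Sections 8.1 to 8.3.

**Theorem 3.3.** *For every game $G$ there are constants $c_1,c_2>0$ such that the following hold for all $k\ge1$.*

1. *If the wall graph has no cycle and has $W$ vertices, then every NID over $G$ has a pure equilibrium of depth $W$. Hence $r_G(k)=0$ for $k\ge W$.*
2. *If the wall graph has a cycle but no negative cycle, then $c_1/k\le r_G(k)\le c_2/k$. Moreover, one randomized rule produces in every NID, finite or infinite, a pure profile of depth $k$ whose expected regret is at most $c_2/k$ at every block.*
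3. *If the wall graph has a negative cycle, then $r_G(k)\ge c_1$. Moreover, there is an infinite NID, with a distribution on its blocks, in which every profile has average regret at least $c_1$.*

*The lower bounds on $r_G$ hold even for acyclic NIDs.*

We say that $G$ is in class 1, 2 or 3 accordingly. For a game given by rational payoff tables, the class can be found in polynomial time. Linear programming finds the walls, and propagating signs through each strongly connected component detects negative cycles.

The random choices in part 2 are stopping times that are shared by all blocks and do not depend on the NID. Some averaging is unavoidable. The proof shows that in class 2, for each $k$, there is a NID in which every profile of depth $k$ has constant regret at some block.

The main difficulty lies in the upper bound for class 2. Within a component of the wall graph, best responses turn out to be monotone for a certain order on actions. The classical way to use monotonicity is to iterate best responses from the least action (Topkis, 1979). Here there may be no least or greatest action, and so no place to start. Our rule has each block begin by treating all other blocks as automata. It then restores its true beliefs a fraction at a time, through changes that push all blocks up or all blocks down. The reaction to each change is stopped at a random time, and unfinished reactions are handed back to the automata to be repaired later. Errors then contract from round to round, which gives the exact rate $1/k$.

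## 4. Examples

The examples in this section show that the class of a game need not follow the usual division into cooperative and competitive settings.

### 4.1 Coordination

**Example 4.1.** The café game of Example 2.1 passes through all three classes as the cost varies.

If $c\ge4$, only *home* is essential. There are no walls and the game is in class 1.

If $5/2\le c<4$, each agent has the walls (*home*, *left*) and (*home*, *right*). Every difference in (1) equals 4 or 1, so the game is in class 2.

If $c<5/2$, each agent also has the wall (*left*, *right*). Consider the cycle that passes through Alice's (*home*, *left*), Bob's (*home*, *right*), Alice's (*left*, *right*) and Bob's (*home*, *left*). Its differences are $1,3,-3,4$, so the game is in class 3.

**Example 4.2.** Alice and Bob receive 1 if they choose the same alternative and 0 otherwise. With two alternatives the game is in class 2. With three, each agent has the walls $(1,2)$, $(2,3)$ and $(3,1)$. The difference in (1) is 2 for equal walls and $-1$ for unequal ones. The cycle through Alice's $(1,2)$, Bob's $(2,3)$, Alice's $(3,1)$ and Bob's $(1,2)$ is negative. No finite depth suffices, although the agents have identical interests.

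### 4.2 Complementarities

If actions are totally ordered and payoffs have increasing differences, then ordering every wall upward makes every arc positive. Such supermodular games are in class 1 or 2.

Class 2 also contains games that no ordering of the actions makes supermodular. In the café game, the gain from *left* over *home* is monotone in the other agent's action only along the order *home*, *right*, *left* or its reverse. The gain from *right* over *home* is not monotone along that order.

The next example shows that the order defined by the walls can lack extreme elements.

**Example 4.3.** States and actions range over $\{1,2,3,4\}$. Each of two agents receives $-(a-\theta)^2$ for playing $a$ in state $\theta$, plus $1/2$ if both play even numbers. The walls join consecutive actions, and all arcs are positive when each wall is ordered from its odd to its even action. The resulting order is $1\prec2\succ3\prec4$.

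### 4.3 Conflicting Beliefs

**Example 4.4.** In the baseball scenario of Gal and Pfeffer, Alice decides whether to steal a base and Bob decides whether to pitch out. The game is zero-sum. When Alice is leading, their Table 2 and Example 4.3 give her the expected payoffs in Table 1.

| | pitch out | no pitch out |
|---|---|---|
| steal, slow runner | −26 | −4 |
| steal, fast runner | 42 | 72 |
| no steal | 10 | 0 |

Table 1: Alice's expected payoffs in the baseball scenario (Example 4.4)

If the only state is that the runner is slow, stealing is dominated. The graph consists of Bob's wall alone, and depth 1 suffices.

If blocks may disagree about the runner's speed, Alice has a wall as well. With a slow runner, pitching out lowers her gain from stealing by 32, and stealing raises Bob's gain from pitching out by 32. These arcs form a negative cycle. Allowing one disagreement about a chance variable moves the game from class 1 to class 3.

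## 5. Application: Opponent Modeling

For rock-paper-scissors, Gal and Pfeffer note that repeatedly second-guessing a predictor yields only three distinct strategies, and they end their hierarchy of models there. This limits the strategies that a modeler has to consider. Theorem 3.3 shows that it does not limit the depth needed to choose among them.

**Corollary 5.1.** *A two-agent zero-sum game is in class 1 if its wall graph has no arcs, and in class 3 otherwise.*

Indeed, in any state, the differences (1) for $f\to e$ and for $e\to f$ are negatives of each other, so every arc lies on a negative cycle of length two. In rock-paper-scissors, the difference for $e=(\textit{rock},\textit{paper})$ and $f=(\textit{rock},\textit{scissors})$ is $-3$. So for every $k$ there is a population of mental models in which, under any convention of depth $k$, one more level of reasoning is worth a fixed amount on average.

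This conclusion depends on beliefs being in conflict. Say that a finite NID has a *common prior* $P$ on $\Theta\times\prod_i(T_i\sqcup A_i)$ if every block has positive probability and $p(\cdot\mid v)=P(\cdot\mid v)$. The no-regret argument of Freund and Schapire (1999) gives the following contrast.

**Proposition 5.2.** *In a finite NID over a two-agent zero-sum game with a common prior $P$, some profile $x$ of depth $k$ satisfies $\sum_vP(v)\operatorname{reg}_v(x)=O(k^{-1/2})$. The constant depends only on the game.*

## 6. Relationship with Economic Models

The existence of equilibria in Bayesian games has mostly been studied by restricting the information structure and allowing general payoffs (Milgrom & Weber, 1985; Hellman & Levy, 2017; Kojevnikov & Song, 2025). The wall graph answers the complementary question of which payoffs guarantee existence under all beliefs. The proof is in Section 8.4.

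**Theorem 6.1.** *The following are equivalent for a game $G$.*

*(a) The wall graph has no negative cycle.*

*(b) Every finite NID over $G$ has a pure equilibrium.*

*(c) For every $\varepsilon>0$, every NID over $G$ has a measurable pure profile with regret at most $\varepsilon$ at every block.*

*(d) For every $\varepsilon>0$, every NID over $G$ and every distribution on its blocks, some measurable profile has average regret at most $\varepsilon$.*

The closest positive result is that of Van Zandt (2010) for supermodular games. He obtains exact equilibria and allows infinite action sets. Theorem 6.1 treats finite games and gives a condition that is necessary as well as sufficient.

The closest negative results are the examples of Simon (2003), Hellman (2014), Friedenberg and Meier (2017), and Simon and Tomkowicz (2018). Our proof for class 3 follows the plan of the last of these papers. It places types on a randomly labeled tree, discourages mixing by varying thresholds, and conditions on finite parts of the tree. They use a parity rule in one three-agent game, and their example has a common prior. Ours has no common prior, and applies to every game with a negative cycle. It rests on the familiar instability of recursive majority (Mossel & O'Donnell, 2003), and is a robust instance of what Aldous and Bandyopadhyay (2005) call a failure of endogeny. The lower bound for class 2 is a contagion argument in the manner of Rubinstein (1989).

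Several other works study finite orders of belief. Weinstein and Yildiz (2007a) obtain exponentially decreasing effects of high orders under a stability condition. Amini and Wu (2026) approximate network equilibria at finite depth when responses contract, or when upper and lower monotone iterations coalesce. We need neither property, and equilibria in class 2 are often not unique. Kets (2014) defines type spaces for agents of finite depth. Gossner and Veiel (2026) fix a game, as we do, and identify the information about a type that determines its rationalizable actions. To our knowledge, the possible rates of regret have not previously been classified.

Two further ideas come from other areas. The use of negative cycles goes back to balance in signed graphs (Harary, 1953) and to fixed-point theorems for automata networks (Richard, 2010). For coordination games on directed graphs, failures of pure equilibrium are studied by Apt, Simon, and Wojtczak (2019). In those works the graph is the network itself, whereas the wall graph depends only on payoffs. Finally, classifying regret rates through adjacent best-response regions has a precedent in partial monitoring (Bartók, Foster, Pál, Rakhlin, & Szepesvári, 2014), where the resource is the number of rounds of play.

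## 7. Conclusion

We have shown that the value of deeper reasoning in a finite game is governed by the cycles of its wall graph. To guarantee regret $\varepsilon$ under arbitrary beliefs, a designer needs constant depth, needs depth $\Theta(1/\varepsilon)$, or cannot succeed for small $\varepsilon$ at any depth. The games in which bounded reasoning succeeds are exactly those in which every finite NID has a pure equilibrium.

Some questions remain open. Our constant $c_2$ is exponential in the size of the game, and we have not tried to optimize it. We do not treat agents that are always indifferent between two actions. Our lower bounds also use automata and conflicting beliefs. Proposition 5.2 shows that the classification under a common prior is different, and it would be valuable to determine it.

## 8. Appendix A

**Theorem** 3.3 (in brief): *$r_G(k)$ is eventually zero, is $\Theta(1/k)$, or is bounded away from zero, according as the wall graph has no cycle, has cycles that are all positive, or has a negative cycle.*

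### 8.1 Geometry of Walls

Best responses are unchanged by scaling, so we speak of best responses to any nonnegative vector. The *tie hyperplanes* of an agent are the sets $(u(a)-u(a'))^\perp$ for $a\ne a'$. Fix an ordering of $Z_i$, and let $\mathrm{BR}(\mu)$ be the best response to $\mu$ whose payoff vector is lexicographically greatest. We write $\delta_z$ for the point mass at $z$, and $|\psi|$ for the total mass of a nonnegative vector $\psi$.

**Lemma 8.1.** *For any $\mu,\mu'\in\Delta(Z_i)$ there is a sequence $\mathrm{BR}(\mu)=a_0,\dots,a_h=\mathrm{BR}(\mu')$ in which each consecutive pair is a wall and*
$$\big(u(a_t)-u(a_{t-1})\big)\cdot(\mu'-\mu)>0 .$$

*Proof.* For $\xi=(\varepsilon,\varepsilon^2,\dots)$ with $\varepsilon>0$ small, $\mathrm{BR}(\mu)$ is the unique best response to $\mu+\xi$, and $\mathrm{BR}(\mu')$ is the unique best response to $\mu'+\xi$. This remains true for nearby $\xi$. Choose such a $\xi$ so that the segment from $\mu+\xi$ to $\mu'+\xi$ has no endpoint on a tie hyperplane and no point on two distinct ones. The excluded values of $\xi$ lie in finitely many proper affine subspaces.

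Along the segment the best response is unique except at finitely many points. Suppose it changes from $a$ to $a'$ at one of them. A small ball around that point lies in the positive orthant and meets only one tie hyperplane. Action $a$ is optimal on one half of the ball and $a'$ on the other, so they form a wall. The product with $u(a')-u(a)$ passes from negative to positive along the segment, which gives the inequality. $\square$

**Lemma 8.2.** *For every wall $e$ there are a belief $q$ of full support with $n_e\cdot q=0$, a neighborhood $V$ of $q$, and $\kappa>0$ with the following property. If $\mu\in V$ and $n_e\cdot\mu>0$, then $e^+$ earns at least $\kappa|n_e\cdot\mu|$ more than every other action. If $\mu\in V$ and $n_e\cdot\mu<0$, the same holds for $e^-$.*

*Proof.* Both actions are essential, so $n_e$ takes both signs on beliefs, and $n_e^\perp$ is not a coordinate hyperplane. We may therefore choose $q\in R(e^-)\cap R(e^+)$ outside all coordinate hyperplanes and all tie hyperplanes other than $n_e^\perp$.

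An action that is not optimal at $q$ loses at least a positive constant near $q$. An action $a$ that is optimal at $q$ satisfies $u(a)=u(e^-)+\lambda n_e$ for some $\lambda$. If $\lambda>1$ then $R(e^+)\subseteq n_e^\perp$, and if $\lambda<0$ then $R(e^-)\subseteq n_e^\perp$. Both are impossible. Since payoff vectors are distinct, $0<\lambda<1$ unless $a$ is $e^-$ or $e^+$. The loss of $a$ is $(1-\lambda)|n_e\cdot\mu|$ on the positive side and $\lambda|n_e\cdot\mu|$ on the negative side. $\square$

### 8.2 Upper Bounds

Assume that there is no negative cycle. List the strongly connected components of the wall graph as $C_1,\dots,C_m$, so that no arc leads to an earlier component.

In each component, fix a root. All walks from the root to a given wall have the same sign, because each can be closed by the same return walk and every closed walk is positive. Reverse the walls for which this sign is negative. Now **every arc inside a component is positive**.

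Write $a\approx_sa'$ if the two actions are equal or are joined by a path of walls from $C_s\cup\dots\cup C_m$. Thus $\approx_{s+1}$ refines $\approx_s$, and $\approx_{m+1}$ is equality. For situations, write $z\approx_sz'$ if they have the same state and equivalent actions in every coordinate.

If $e$ lies in a component before $C_s$, no arc enters $e$ from $C_s\cup\dots\cup C_m$. Hence $n_e$ is constant on each $\approx_s$-class of situations. Lemma 8.1 then gives:

**(F)** If $\mu$ and $\mu'$ give equal mass to every $\approx_s$-class, then $\mathrm{BR}(\mu)\approx_s\mathrm{BR}(\mu')$.

**Views.** All profiles in this subsection are pure. We write $x(y)\in Z_i$ for the situation that $x$ produces in scenario $y$. A *view* assigns to each scenario $y\in Y_i$ a *live weight* $\alpha(y)\ge0$ and a *frozen vector* $\varphi(y)\in\mathbb R_{\ge0}^{Z_i}$, with $\alpha(y)+|\varphi(y)|=1$. It gives block $v$ the modified belief
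$$\rho_v(x)=\int\big(\alpha(y)\,\delta_{x(y)}+\varphi(y)\big)\,p(dy\mid v).$$
A profile is *$s$-stable* for the view if $x_v\approx_s\mathrm{BR}(\rho_v(x))$ for all $v$.

Let $U$ bound the absolute values of the payoffs. An $(m+1)$-stable profile best-responds to $\rho_v(x)$, and $\|\rho_v(x)-\mu_v(x)\|_1\le2\int|\varphi(y)|\,p(dy\mid v)$. Such a profile therefore satisfies
$$\operatorname{reg}_v(x)\le4U\int|\varphi(y)|\,p(dy\mid v). \tag{2}$$

We start with $\alpha=1$ and $\varphi=0$, and let every block play $\mathrm{BR}$ of the uniform belief. This profile has depth 0 and is 1-stable by Lemma 8.1. For $s=1,\dots,m$, stage $s$ turns an $s$-stable profile and view into an $(s+1)$-stable profile and view. We keep track of a common bound on the depth of $x$, $\alpha$ and $\varphi$.

**Stages in which $C_s$ is a single wall.** Keep the view and put $x'_v=\mathrm{BR}(\rho_v(x))$. By $s$-stability, $x'_v\approx_sx_v$. There are no arcs from a wall to itself, so $n_e$ is constant on $\approx_s$-classes for every $e\in C_1\cup\dots\cup C_s$. For these walls $n_e\cdot\rho_v(x')=n_e\cdot\rho_v(x)$. Lemma 8.1 gives $\mathrm{BR}(\rho_v(x'))\approx_{s+1}x'_v$, as required. The depth grows by one.

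If the graph has no cycle, all $W$ stages are of this kind and $\varphi$ remains zero. By (2), this proves part 1 of the theorem.

**The order for a larger component.** Now suppose $|C_s|\ge2$. Write $a\preceq a'$ if one can pass from $a$ to $a'$ by crossing walls of $C_s$ from $e^-$ to $e^+$, and walls of later components in either direction. Then $\approx_{s+1}$ implies $\preceq$, and $\preceq$ implies $\approx_s$. Extend $\preceq$ coordinatewise to situations with the same state.

For nonnegative vectors on $Z_i$, write $\mu\sqsubseteq\mu'$ if they give equal mass to every $\approx_s$-class and $n_e\cdot\mu\le n_e\cdot\mu'$ for every wall $e\in C_s$ of agent $i$. This relation is preserved by nonnegative combinations and integrals. We use three facts.

**(M1)** If $z\preceq z'$, then $\delta_z\sqsubseteq\delta_{z'}$. This holds because arcs inside $C_s$ are positive and no arc enters $C_s$ from a later component.

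**(M2)** If beliefs satisfy $\mu\sqsubseteq\mu'$, then $\mathrm{BR}(\mu)\preceq\mathrm{BR}(\mu')$. Indeed, the path in Lemma 8.1 crosses no wall of an earlier component, and crosses walls of $C_s$ only upward.

**(M3)** A monotone sequence of actions of agent $i$ changes its $\approx_{s+1}$-class fewer than $|A_i|$ times. To see this, let $g(a)$ be the sum of $n_e(z)$ over all walls $e\in C_s$ of other agents, and all situations $z$ of their owners in which $i$ plays $a$. Crossing a wall of a later component leaves $g$ unchanged. Crossing a wall of $C_s$ upward strictly increases $g$, since that wall has an outgoing arc inside $C_s$ and all such arcs are positive. The function $g$ takes at most $|A_i|$ values.

Put $M=\sum_i|A_i|$ and $N=\max_i|Z_i|$. Suppose $x$ is $(s+1)$-stable for a view with modified beliefs $\rho$. A change to a view with modified beliefs $\rho'$ is *upward* if $\rho_v(x)\sqsubseteq\rho'_v(x)$ for all $v$. It is *downward* if the reverse holds for all $v$. After either kind of change, a *phase of length $K$* does the following.

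1. Put $x^0=x$ and $x^{t+1}_v=\mathrm{BR}(\rho'_v(x^t))$.
2. Draw $T$ uniformly from $\{1,\dots,K\}$, independently of earlier draws, and adopt the profile $x^T$.
3. For each scenario $y$ with $x^{T-1}(y)\not\approx_{s+1}x^T(y)$, move all its live weight into its frozen vector, at the situation $x^{T-1}(y)$.

**Lemma 8.3.** *A phase ends with an $(s+1)$-stable profile, preserves the $\approx_s$-class of every block's action, and adds at most $K$ to the depth. Given the earlier draws, the expected mass it freezes at any one scenario is at most $M/K$.*

*Proof.* We treat an upward change; the other case is symmetric. Stability and (M2) give
$$x^0_v\approx_{s+1}\mathrm{BR}(\rho_v(x))\preceq x^1_v .$$
If $x^{t-1}_v\preceq x^t_v$ for all $v$, then (M1) gives $\rho'_v(x^{t-1})\sqsubseteq\rho'_v(x^t)$, and (M2) gives $x^t_v\preceq x^{t+1}_v$. So every block's sequence of actions is increasing, and stays in one $\approx_s$-class. By (M3), at most $M$ values of $T$ cause a given scenario to be frozen.

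Let $\rho''$ be the modified beliefs after step 3. By construction, $\rho''_v(x^T)$ and $\rho'_v(x^{T-1})$ give equal mass to every $\approx_{s+1}$-class. By (F), $\mathrm{BR}(\rho''_v(x^T))\approx_{s+1}x^T_v$. Finally, each iteration in step 1 adds one to the depth, and step 3 adds nothing further. $\square$

**The stage for a larger component.** During the stage we write the frozen vector as $\varphi^0+\psi+\chi$. Here $\varphi^0$ is its value on entry, which is never changed. We call $\psi$ the *pool*. Mass frozen by a phase is added to $\chi$.

To begin, put $\psi(y)=\alpha(y)\delta_{x(y)}$, then set $\alpha=0$ and $\chi=0$. This leaves $\rho_v(x)$ unchanged and makes it independent of the profile. Replace $x_v$ by $\mathrm{BR}(\rho_v(x))$. The new profile is $(s+1)$-stable, and by $s$-stability no action has left its $\approx_s$-class. For the rest of the stage, $x(y)$ stays in one $\approx_s$-class $Z(y)$, and $\psi(y)$ and $\chi(y)$ are supported on $Z(y)$.

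Let $\mathrm{Up}$ be the Markov kernel that sends $z$ to a uniformly random $z'\succeq z$. Let $\mathrm{Down}$ send $z$ to a uniformly random $z'\preceq z$. By (M1), applying $\mathrm{Up}$ to every pool is an upward change, and applying $\mathrm{Down}$ is a downward change. Put $\gamma=N^{-2N-1}$. A *round* consists of the following steps, with all phases of the same length.

1. Repeat $N$ times: apply $\mathrm{Up}$ to the pool and run a phase, then apply $\mathrm{Down}$ to the pool and run a phase. Call the resulting pool $\psi^*$.
2. Replace the pool by $\psi^*\mathrm{Up}$ and run a phase.
3. Replace the pool by $(1-\gamma)\psi^*$, add $\gamma|\psi^*|$ to the live weight, and run a phase.
4. Add $\chi$ to the pool and reset $\chi$ to zero.

Step 4 does not change the view. We must check that step 3 is a downward change.

Fix a scenario $y$. Any two situations of $Z(y)$ are joined by a simple path in $Z(y)$, of fewer than $N$ steps, whose consecutive members are comparable. Applying $\mathrm{Up}$ and then $\mathrm{Down}$ takes any given such step with probability at least $N^{-2}$, and stays in place with probability at least $N^{-2}$. Hence $\psi^*(z)\ge N^{-2N}|\psi^*|$ for all $z\in Z(y)$. For a wall $e\in C_s$ of the agent concerned, it follows that
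$$
\begin{aligned}
n_e\cdot(\psi^*\mathrm{Up}-\psi^*)
&\ge\gamma|\psi^*|\sum_{z\preceq z'\text{ in }Z(y)}\big(n_e(z')-n_e(z)\big)\\
&\ge\gamma|\psi^*|\Big(\max_{Z(y)}n_e-\min_{Z(y)}n_e\Big)\\
&\ge n_e\cdot\big(\gamma|\psi^*|\,\delta_{x(y)}-\gamma\psi^*\big).
\end{aligned}
$$
Every summand is nonnegative by (M1). The second inequality follows by keeping only the terms along a simple path from a minimizer to a maximizer. All the vectors are supported on $Z(y)$, so
$$(1-\gamma)\psi^*+\gamma|\psi^*|\,\delta_{x(y)}\ \sqsubseteq\ \psi^*\mathrm{Up}.$$
Integrating over $y$ shows that step 3 is a downward change. Lemma 8.3 therefore applies to all $2N+2$ phases of the round.

**The rate.** Let $\lambda=1+\gamma$ and $B=(2N+2)M$. The stage runs $J$ rounds, with phases of length $\lceil\lambda^j\rceil$ in round $j$. Fix a scenario, and let $b_j$ be the expected mass of its pool after round $j$. Then $b_0\le1$ and
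$$b_j\le(1-\gamma)\,b_{j-1}+B\lambda^{-j}. \tag{3}$$
Since $(1-\gamma)\lambda=1-\gamma^2$, induction gives $b_j\le B\gamma^{-2}\lambda^{-j}$. The depth added by the stage is at most
$$1+(2N+2)\sum_{j=1}^J\lceil\lambda^j\rceil=O(\lambda^J).$$

After all $m$ stages, the profile is $(m+1)$-stable and has depth at most $D\lambda^J$, where $D$ depends only on $G$. At every scenario, $\mathbb E|\varphi(y)|\le mB\gamma^{-2}\lambda^{-J}$. Take the largest $J$ with $D\lambda^J\le k$. By (2), the expected regret at every block is $O(1/k)$. The finitely many smaller values of $k$ are covered by a constant profile and a larger $c_2$. Averaging over $\pi$ and choosing the best realization of the stopping times gives $r_G(k)\le c_2/k$.

### 8.3 Lower Bounds

Fix a cycle $e_0\to e_1\to\dots\to e_L=e_0$, with indices taken modulo $L$. Write $n_l$ for $n_{e_l}$. Let $z_l^-,z_l^+$ be situations that give rise to the arc into $e_l$. Put $D_l=n_l(z_l^+)-n_l(z_l^-)$, and let $\sigma_l$ be its sign.

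For an action $a$ of the owner of $e_{l-1}$, let $z_l(a)$ be the situation obtained from $z_l^+$ by having that agent play $a$. Define the *signal*
$$S_{l-1}(a)=\frac{2n_l(z_l(a))-n_l(z_l^+)-n_l(z_l^-)}{D_l},$$
and extend it linearly to mixed actions. Then $S_{l-1}(e_{l-1}^{\pm})=\pm1$. Take $q_l$ and $V_l$ from Lemma 8.2.

**Gates.** Let $w_1,w_2,w_3$ be blocks or automata of the owner of $e_{l-1}$, and let $\tau\in[-\frac12,\frac12]$. A *gate of level $l$*, with inputs $w_1,w_2,w_3$ and offset $\tau$, is a block $v$ of the owner of $e_l$ with the following beliefs. For each $h$, it puts mass $\eta/3$ on the scenario obtained from $z_l^+$ by having the owner of $e_{l-1}$ use $w_h$. It spreads its remaining mass over scenarios that contain only automata, according to
$$q_l-\eta\Big(\frac12-\frac\tau6\Big)\delta_{z_l^+}-\eta\Big(\frac12+\frac\tau6\Big)\delta_{z_l^-}.$$
We have $\|\mu_v(x)-q_l\|_1\le2\eta$ for every profile. Fix $\eta>0$ so small that, for all $l$ and $\tau$, the displayed vector is nonnegative and $\mu_v(x)\in V_l$. Since $n_l\cdot q_l=0$,
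$$n_l\cdot\mu_v(x)=\frac{\eta D_l}{6}\,d_v,\qquad\text{where }d_v=\tau+\sum_{h=1}^3S_{l-1}(x_{w_h}). \tag{4}$$
Put $X_v=\sigma_l\operatorname{sgn}(d_v)$, with $\operatorname{sgn}(0)=1$.

**Lemma 8.4.** *For every $\zeta>0$ there is $\varepsilon(\zeta)>0$, depending only on $\zeta$ and the game, such that a gate $v$ of level $l$ with $|d_v|\ge\zeta$ and $\operatorname{reg}_v(x)\le\varepsilon(\zeta)$ satisfies $|S_l(x_v)-X_v|\le1/8$.*

*Proof.* By (4) and Lemma 8.2, the best response is the end of $e_l$ whose signal is $X_v$, and every other action loses at least $\kappa\eta|D_l|\zeta/6$. Small regret therefore forces $x_v$ to put nearly all its mass on that action. Signals are bounded, so the claim follows. $\square$

**Any cycle forces regret $\Omega(1/k)$.** Build two chains, marked $+$ and $-$. Let $w_0^\pm$ be the automaton $e_0^\pm$. For $1\le t\le k+1$, let $w_t^\pm$ be the gate of level $t$ with offset 0 and all three inputs equal to $w_{t-1}^\pm$.

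No function of depth $t-1$ distinguishes $w_t^+$ from $w_t^-$. This is clear for $t=1$. If it holds for $t$, then $w_{t+1}^+$ and $w_{t+1}^-$ give equal probability to every event of depth $t-1$, so it holds for $t+1$.

Suppose that all $2k+2$ blocks have regret at most $\varepsilon(1)$. By induction and Lemma 8.4, the signal of $w_t^\pm$ is within $1/8$ of $\pm\sigma_1\cdots\sigma_t$. The profile then distinguishes $w_{k+1}^+$ from $w_{k+1}^-$, so it does not have depth $k$. Every profile of depth $k$ thus has a block with regret above $\varepsilon(1)$. Taking $\pi$ uniform gives $r_G(k)\ge\varepsilon(1)/(2k+2)$. This completes part 2.

**A negative cycle defeats every profile.** Now suppose $\sigma_1\cdots\sigma_L=-1$. For an integer $Q$, put
$$\beta=2\sqrt{6/Q},\qquad\beta'=2(3/2)^L\beta .$$
Fix $Q$ so large that $2\beta'+\beta\le1/40$.

Let $\omega$ label the vertices of the infinite rooted ternary tree with independent uniform elements of $\{-\frac12+\frac tQ:0\le t<Q\}$. Write $\tau$ for the root label and $\omega_1,\omega_2,\omega_3$ for the labelings of the three subtrees. These four variables are independent, and each $\omega_h$ is distributed as $\omega$.

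The NID has a block $(l,\omega)$ for each level $l$ and each labeling $\omega$. This block is the gate of level $l$ with offset $\tau$ and inputs $(l-1,\omega_h)$ for $h=1,2,3$. The distribution $\pi$ chooses $l$ uniformly and $\omega$ at random. Put $\varepsilon_0=\varepsilon(1/(2Q))$. Suppose, for a contradiction, that some profile has average regret below $\varepsilon_0/(LQ)$.

Call a block $v$ *bad* if $|d_v|<1/(2Q)$ or its regret exceeds $\varepsilon_0$. Given $\omega_1,\omega_2,\omega_3$, at most one value of $\tau$ meets the first condition. By Markov's inequality, the second has probability at most $1/Q$ at each level. So a random block of any given level is bad with probability at most $2/Q$.

Write $X_l(\omega)$ for $X_{(l,\omega)}$. If no input of $(l,\omega)$ is bad, then by Lemma 8.4 the number $d_{(l,\omega)}$ differs from the odd integer $\sum_hX_{l-1}(\omega_h)$ by at most $3/8+1/2<1$. Hence $X_l(\omega)$ equals $\sigma_l$ times the majority of its inputs, except with probability at most $6/Q$. In the $L^2$ norm,
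$$\big\|X_l(\omega)-\sigma_l\operatorname{Maj}\big(X_{l-1}(\omega_1),X_{l-1}(\omega_2),X_{l-1}(\omega_3)\big)\big\|_2\le\beta. \tag{5}$$
On $\{-1,1\}^3$ we have $\operatorname{Maj}(s_1,s_2,s_3)=(s_1+s_2+s_3-s_1s_2s_3)/2$.

We first bound the means. Let $F(t)=(3t-t^3)/2$. This function maps $[-1,1]$ to itself, and on that interval it is odd, preserves signs, and is $3/2$-Lipschitz. By (5) and independence,
$$|\mathbb EX_l-\sigma_lF(\mathbb EX_{l-1})|\le\beta .$$
Going once around the negative cycle gives $|\mathbb EX_l+F^L(\mathbb EX_l)|\le\beta'$, where $F^L$ is the $L$-fold iterate. The two terms have the same sign, so $|\mathbb EX_l|\le\beta'$ for every $l$.

Next let $\mathcal G_t$ be generated by the labels in the first $t$ generations of the tree, and put
$$H_t=\max_l\big\|\mathbb E[X_l\mid\mathcal G_t]\big\|_2 .$$
Then $H_0\le\beta'\le1/4$. The conditional expectation of the majority in (5), given $\mathcal G_{t+1}$, is $(s_1+s_2+s_3-s_1s_2s_3)/2$, where the $s_h$ are independent copies of $\mathbb E[X_{l-1}\mid\mathcal G_t]$. We have
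$$\|s_1+s_2+s_3\|_2^2\le3H_t^2+6\beta'^2,\qquad\|s_1s_2s_3\|_2\le H_t^3 .$$
Conditional expectation does not increase the error in (5). Therefore
$$H_{t+1}\le\frac{\sqrt3}{2}H_t+\frac12H_t^3+2\beta'+\beta .$$
Since $\frac{\sqrt3}{8}+\frac1{128}+\frac1{40}<\frac14$, induction gives $H_t\le1/4$ for all $t$. But $X_l$ is a measurable function of $\omega$ with values $\pm1$, so the martingale convergence theorem gives $H_t\to1$. This contradiction shows that every profile has average regret at least $\varepsilon_0/(LQ)$.

**Passing to finite NIDs.** Given $k$, form a finite acyclic NID with a block $(t,\omega)$ for each $1\le t\le k+L+1$ and each labeling $\omega$ of the first $t$ generations. This block is the gate of level $t$ whose offset is the root label and whose inputs are the $(t-1,\omega_h)$. For $t=1$, the inputs are the automaton $e_0^+$. Let $\pi$ choose $t$ uniformly from $\{k+2,\dots,k+L+1\}$ and choose the labels uniformly.

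By induction on $j$, no function of depth $j$ distinguishes $(t,\omega)$ from $(t',\omega')$ if $t,t'>j$, $t\equiv t'\pmod L$, and the labels agree in the first $j$ generations. For the inductive step, the two gates have the same level and offset, and their corresponding inputs satisfy the hypothesis for $j-1$.

So on blocks with $t>k$, a profile of depth $k$ depends only on $t$ modulo $L$ and on the first $k$ generations of labels. The same function defines a profile on the infinite NID. Every block in the support of $\pi$, and each of its inputs, has $t>k$. The two profiles therefore have the same average regret. Hence $r_G(k)\ge\varepsilon_0/(LQ)$, which completes part 3 and the proof of Theorem 3.3. $\square$

### 8.4 Remaining Proofs

**Proposition** 5.2 (in brief): *With a common prior, depth $k$ gives average regret $O(k^{-1/2})$ in two-agent zero-sum games.*

*Proof.* Let each block run the multiplicative weights algorithm for rounds $t=0,\dots,k-1$, starting from the uniform action. In round $t$, block $v$ plays $x_v^t$ and assigns to action $a$ the payoff $u(a)\cdot\mu_v(x^t)$. The profile $x^t$ has depth $t$, so the average profile $\bar x$ has depth $k$.

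For any bounded sequence of payoffs, the average payoff of this algorithm falls short of that of the best fixed action by $O(k^{-1/2})$ (Freund & Schapire, 1999). With two agents, $\mu_v$ is affine in the profile. Hence
$$\max_au(a)\cdot\mu_v(\bar x)\le\frac1k\sum_tu(x_v^t)\cdot\mu_v(x^t)+O(k^{-1/2}).$$
Let $\Phi(x)=\sum_vP(v)\,u(x_v)\cdot\mu_v(x)$, summed over the blocks of both agents. Terms in which two blocks meet cancel, because the game is zero-sum and the prior is common. Each remaining term involves one block and one automaton. So $\Phi$ is affine, and $\frac1k\sum_t\Phi(x^t)=\Phi(\bar x)$. Multiplying the displayed inequality by $P(v)$ and summing over $v$ proves the claim. $\square$

**Theorem** 6.1 (in brief): *Pure equilibria in all finite NIDs, and measurable approximate equilibria in all NIDs, exist exactly when there is no negative cycle.*

*Proof.* Statement (c) implies (d). It also implies (b), because a finite NID has finitely many pure profiles. By part 3 of Theorem 3.3, (d) implies (a).

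To see that (b) implies (a), take a negative cycle and form a ring of $L$ gates, in which all inputs of gate $l$ are gate $l-1$. Choose a common offset $\tau$ with $3S_l(a)+\tau\ne0$ for all $l$ and all actions $a$. In a pure equilibrium, (4) and Lemma 8.2 force gate $l$ to play an end of $e_l$, with signal $X_l=\pm1$. Then
$$X_l=\sigma_l\operatorname{sgn}(3X_{l-1}+\tau)=\sigma_lX_{l-1},$$
and going around the ring gives $X_0=-X_0$. So this NID has no pure equilibrium.

It remains to show that (a) implies (c). We repeat the construction of Section 8.2, now allowing the live weight and frozen vector to depend measurably on the pair $(v,y)$. We also replace steps 2 and 3 of a phase as follows.

By (M3), the monotone sequence $x_v^t$ eventually stays in one $\approx_{s+1}$-class. Let $x_v^\infty$ be the first action of that class in a fixed ordering. Put
$$E_t=\{y:x^{t-1}(y)\not\approx_{s+1}x^\infty(y)\}.$$
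Each scenario lies in only finitely many $E_t$, so $p(E_t\mid v)\to0$ for every $v$. Let $T_v$ be the least $t\ge1$ with $x_v^t\approx_{s+1}x_v^\infty$ and $p(E_t\mid v)\le1/K$. Both $x_v^\infty$ and $T_v$ are measurable in $v$. The phase adopts $x^\infty$, and block $v$ freezes its live weight on each $y\in E_{T_v}$ at the situation $x^{T_v-1}(y)$.

Now $\rho''_v(x^\infty)$ and $\rho'_v(x^{T_v-1})$ give equal mass to every $\approx_{s+1}$-class. By (F),
$$\mathrm{BR}(\rho''_v(x^\infty))\approx_{s+1}x_v^{T_v}\approx_{s+1}x_v^\infty,$$
so the new profile is $(s+1)$-stable. The mass that $v$ freezes has integral at most $1/K$ under $p(\cdot\mid v)$.

The other steps are unchanged. Inequality (3) now holds at every block $v$, with $b_j$ read as the integral of the pool's mass under $p(\cdot\mid v)$. By (2), every block has regret at most $4UmB\gamma^{-2}\lambda^{-J}$, which is below $\varepsilon$ for large $J$. $\square$
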